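\documentclass{siamltex}
\usepackage{amsfonts,amsmath,amssymb,mathrsfs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Pol}{\mathbb{P}}
\newcommand{\ysf}{\mathsf{y}}
\newcommand{\usf}{\mathsf{u}}
\newcommand{\psf}{\mathsf{p}}
\newcommand{\qsf}{\mathsf{q}}
\newcommand{\fsf}{\mathsf{f}}
\newcommand{\vsf}{\mathsf{v}}
\newcommand{\wsf}{\mathsf{w}}
\newcommand{\zsf}{\mathsf{z}}
\newcommand{\bsf}{\boldsymbol{\mathsf{b}}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\norm}[1]{{|\!|\!|} #1 {|\!|\!|}}

\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A short proof of a fully computable a posteriori error bound for an optimal control problem}
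\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allendes, Ot\'arola and Rankin obtained a fully computable upper bound for the error in stabilized piecewise linear approximations of a linear--quadratic optimal control problem with box constraints. The state equation is a convection--reaction--diffusion equation with constant positive diffusion and reaction coefficients and a solenoidal convective field. We give a short, self--contained proof of this bound, with the same estimator and the same constants. The control error is estimated by inserting one test function into the adjoint error equation; this replaces the four auxiliary boundary value problems of the original argument. We also show, by linear algebra, that the fluxes defining the estimator exist.
\end{abstract}

\section{Introduction}
The aim of this note is to simplify the proof of the main result of Allendes, Ot\'arola and Rankin \cite[Theorem 4.2]{AOR}. Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytope, let $\vartheta>0$, and let $\fsf,\ysf_\Omega\in L^2(\Omega)$. The problem under study is to minimize
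\begin{equation}\label{cost}
J(\ysf,\usf)=\frac12\|\ysf-\ysf_\Omega\|_{L^2(\Omega)}^2+\frac{\vartheta}{2}\|\usf\|_{L^2(\Omega)}^2
\end{equation}
among the pairs that satisfy the state equation
\begin{equation}\label{state}
-\nu\Delta\ysf+\bsf\cdot\nabla\ysf+\kappa\ysf=\fsf+\usf\quad\text{in }\Omega,\qquad \ysf=0\quad\text{on }\partial\Omega,
\end{equation}
and, for given real numbers $\mathsf{a}<\mathsf{b}$, the constraint
\begin{equation}\label{box}
\usf\in\U_{ad}:=\{\vsf\in L^2(\Omega):\ \mathsf{a}\le\vsf\le\mathsf{b}\ \text{a.e. in }\Omega\}.
\end{equation}
Here $\nu$ and $\kappa$ are positive constants and $\bsf$ is a solenoidal Lipschitz field. The state and the adjoint state are approximated by stabilized continuous piecewise linear elements, and the control by piecewise constants. The result of \cite{AOR} bounds the total error by an estimator that contains no unknown constant.

The proof in \cite{AOR} has two parts. The first treats a single equation by means of equilibrated fluxes, following \cite{AABR}; this technique goes back to \cite{PS,LL} and is presented in \cite{AO}. The second part couples the equations. It introduces two auxiliary states and two auxiliary adjoint states, splits the adjoint error into three pieces, and estimates them in turn. The same strategy is applied to flow problems in \cite{AOR2}.

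Other ways to pass from residuals to errors are known. Kohls, R\"osch and Siebert \cite{KRS} work with an auxiliary state and an auxiliary adjoint state. Ahmad Ali and Hinze \cite[Theorem 4.2]{AH} give a short version of that argument, with explicit constants, for the variational discretization. Gaspoz, Kreuzer, Veeser and Wollner \cite{GKVW} prove an inf--sup inequality for a rescaled optimality system, using a test pair built from a state solve and an adjoint solve. Residual bounds for the control are also common in model reduction \cite{TV,KTGV}. The constants in \cite{AH,GKVW} behave better as $\vartheta\to0$, but they have a different form from those of \cite{AOR}; see Remark~\ref{rem:small}.

Our proof has the following features.
\begin{itemize}
\item It uses no auxiliary adjoint problem and no splitting of the adjoint error. We test the adjoint error equation with one function, the state generated by the error in the projected control. The resulting inequality \eqref{key} contains the whole coupling argument.
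\item The estimator is compared directly with the residuals, by applying Green's formula to one vector field. The exact solutions associated with the discrete data are never introduced.
\item The existence of equilibrated fluxes is reduced to the fact that a linear functional vanishing on the kernel of a matrix lies in the range of its transpose.
\end{itemize}
The estimator and the theorem are due to \cite{AOR}. The use of the projected control, and the sign that comes from the convexity of $J$, are standard and appear there too. Our contribution is the shorter derivation. It relies on no result of \cite{AOR}. Beyond textbook facts, it needs only the optimality system and the Poincar\'e inequality on convex sets. We consider the upper bound only and do not discuss efficiency.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:single} bounds the residual of a single equation. The theorem is stated and proved in Section~\ref{sec:control}.

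\section{Preliminaries}\label{sec:prelim}
We write $(\cdot,\cdot)_G$ and $\|\cdot\|_G$ for the inner product and norm of $L^2(G)$ or $L^2(G)^d$, and we omit the subscript when $G=\Omega$. Throughout, we assume:
\begin{itemize}
\item[\textbf{(A1)}] $\nu$, $\kappa$ and $\vartheta$ are positive constants;
\item[\textbf{(A2)}] $\bsf\in W^{1,\infty}(\Omega)^d$ and $\dive\bsf=0$;
\item[\textbf{(A3)}] $\fsf,\ysf_\Omega\in L^2(\Omega)$.
\end{itemize}
For $\bbeta\in\{\bsf,-\bsf\}$, set
\[
\mathcal{B}_{\bbeta}(\wsf,\vsf):=\nu(\nabla\wsf,\nabla\vsf)+(\bbeta\cdot\nabla\wsf+\kappa\wsf,\vsf),
\qquad
\norm{\vsf}_G^2:=\nu\|\nabla\vsf\|_G^2+\kappa\|\vsf\|_G^2,
\]
and abbreviate $\mathcal{B}:=\mathcal{B}_{\bsf}$ and $\mathcal{B}^*:=\mathcal{B}_{-\bsf}$. By \textbf{(A2)} and integration by parts, all $\vsf,\wsf\in H_0^1(\Omega)$ satisfy
\begin{equation}\label{basic}
\mathcal{B}^*(\wsf,\vsf)=\mathcal{B}(\vsf,\wsf),\qquad
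\mathcal{B}_{\bbeta}(\vsf,\vsf)=\norm{\vsf}^2,\qquad
\|\vsf\|\le\kappa^{-1/2}\norm{\vsf}.
\end{equation}

\begin{lemma}[energy estimate]\label{lem:energy}
Let $\zsf\in H_0^1(\Omega)$, $h\in L^2(\Omega)$ and $\eta\ge0$. Suppose that $|\mathcal{B}_{\bbeta}(\zsf,\vsf)-(h,\vsf)|\le\eta\norm{\vsf}$ for all $\vsf\in H_0^1(\Omega)$. Then $\norm{\zsf}\le\eta+\kappa^{-1/2}\|h\|$.
\end{lemma}
\begin{proof}
Take $\vsf=\zsf$ and use \eqref{basic}.
\end{proof}

Let $\T$ be a conforming simplicial mesh of $\Omega$. For $K\in\T$, we denote by $|K|$ its measure, by $h_K$ its diameter, and by $\mathcal{F}_K$ the set of its faces (edges if $d=2$). The outer unit normal on $\gamma\in\mathcal{F}_K$ is $\bn_\gamma^K$. The polynomials of degree at most $n$ on $G$ form the space $\Pol_n(G)$, and $\Pi_K$ is the $L^2(K)$--orthogonal projection onto $\Pol_1(K)$. The space $\V(\T)$ consists of the continuous piecewise linear functions that vanish on $\partial\Omega$.

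Since $K$ is convex, every $\vsf\in H^1(K)$ with mean value $\bar\vsf_K$ satisfies $\|\vsf-\bar\vsf_K\|_K\le(h_K/\pi)\|\nabla\vsf\|_K$; see \cite{PW,Beb}. Hence, if $h\in L^2(K)$ has mean value zero, then
\begin{equation}\label{poincare}
|(h,\vsf)_K|\le\mathsf{C}_{\osc,K}\|h\|_K\norm{\vsf}_K,\qquad
\mathsf{C}_{\osc,K}:=\min\left\{\frac{h_K}{\pi\sqrt\nu},\frac1{\sqrt\kappa}\right\}.
\end{equation}

\section{A posteriori error analysis for a single equation}\label{sec:single}
The state and adjoint equations are treated together. Fix $\bbeta\in\{\bsf,-\bsf\}$ and $\qsf\in L^2(\Omega)$, and let $\zsf_\T\in\V(\T)$ satisfy
\begin{equation}\label{scheme}
\mathcal{B}_{\bbeta}(\zsf_\T,\vsf)+\sum_{K\in\T}\mathcal{S}_K(\vsf_{|K})=(\qsf,\vsf)\qquad\forall\,\vsf\in\V(\T).
\end{equation}
Each stabilization term $\mathcal{S}_K$ is a linear functional on $\Pol_1(K)$, which may depend in any way on $\zsf_\T$ and on the data. This covers the SUPG, GLS, CIP and edge stabilizations considered in \cite{AOR}, with any choice of parameters.

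\subsection{The estimator}\label{sec:estimator}
We recall the definition from \cite{AOR}. For $K\in\T$, let
\[
r_K:=(\qsf-\bbeta\cdot\nabla\zsf_\T-\kappa\zsf_\T)_{|K},\qquad
\mathscr{R}_K:=\Pi_K r_K,\qquad
\osc_K:=r_K-\mathscr{R}_K .
\]
Choose fluxes $g_{\gamma,K}\in\Pol_1(\gamma)$, for $K\in\T$ and $\gamma\in\mathcal{F}_K$, that are \emph{consistent},
\begin{equation}\label{consistent}
g_{\gamma,K}+g_{\gamma,K'}=0\qquad\text{if }\gamma\in\mathcal{F}_K\cap\mathcal{F}_{K'},\ K\ne K',
\end{equation}
and \emph{equilibrated}: for all $K\in\T$ and $\lambda\in\Pol_1(K)$,
\begin{equation}\label{equilibrated}
\sum_{\gamma\in\mathcal{F}_K}(g_{\gamma,K},\lambda)_\gamma=\nu(\nabla\zsf_\T,\nabla\lambda)_K-(r_K,\lambda)_K+\mathcal{S}_K(\lambda).
\end{equation}
Set
\[
\mathscr{R}_{\gamma,K}:=g_{\gamma,K}-\nu\nabla\zsf_{\T|K}\cdot\bn_\gamma^K,\qquad
m_K:=\frac1{|K|}\Big((\mathscr{R}_K,1)_K+\sum_{\gamma\in\mathcal{F}_K}(\mathscr{R}_{\gamma,K},1)_\gamma\Big),
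\]
and choose $\bsig_K\in\Pol_2(K)^d$ with
\begin{equation}\label{sigma}
-\dive\bsig_K=\mathscr{R}_K-m_K\ \text{ in }K,\qquad
\bsig_K\cdot\bn_\gamma^K=\mathscr{R}_{\gamma,K}\ \text{ on each }\gamma\in\mathcal{F}_K.
\end{equation}
The indicators and the estimator are
\begin{equation}\label{eta}
\eta_K:=\frac{|\mathcal{S}_K(1)|}{\sqrt{\kappa|K|}}+\frac{\|\bsig_K\|_K}{\sqrt\nu}+\mathsf{C}_{\osc,K}\|\osc_K\|_K,\qquad
\eta^2:=\sum_{K\in\T}\eta_K^2 .
\end{equation}
In \cite{AOR}, a particular family of fluxes is used, together with the solution of \eqref{sigma} of least norm. Everything below holds for any choice satisfying \eqref{consistent}--\eqref{sigma}.

\subsection{Reliability: a bound for the residual}

\begin{lemma}[residual bound]\label{lem:residual}
If \eqref{consistent}--\eqref{sigma} hold, then
\[
|(\qsf,\vsf)-\mathcal{B}_{\bbeta}(\zsf_\T,\vsf)|\le\eta\,\norm{\vsf}\qquad\forall\,\vsf\in H_0^1(\Omega).
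\]
\end{lemma}
\begin{proof}
Put $\btau_K:=\nu\nabla\zsf_{\T|K}+\bsig_K$. Since $\zsf_\T$ is affine on $K$, \eqref{sigma} says that $\dive\btau_K=m_K-\mathscr{R}_K$ and $\btau_K\cdot\bn_\gamma^K=g_{\gamma,K}$. The divergence theorem and \eqref{equilibrated} with $\lambda=1$ give
\[
(m_K-\mathscr{R}_K,1)_K=\mathcal{S}_K(1)-(r_K,1)_K .
\]
As $\osc_K=r_K-\mathscr{R}_K$ has mean value zero, it follows that $m_K=\mathcal{S}_K(1)/|K|$.

Let $\vsf\in H_0^1(\Omega)$. By Green's formula and \eqref{consistent}, the terms $(\dive\btau_K,\vsf)_K+(\btau_K,\nabla\vsf)_K$ sum to zero over $K\in\T$. Adding them to the residual, we obtain
\begin{align*}
(\qsf,\vsf)-\mathcal{B}_{\bbeta}(\zsf_\T,\vsf)
&=\sum_{K\in\T}\big[(r_K,\vsf)_K-\nu(\nabla\zsf_\T,\nabla\vsf)_K\big]\\
&=\sum_{K\in\T}\big[(m_K,\vsf)_K+(\bsig_K,\nabla\vsf)_K+(\osc_K,\vsf)_K\big].
\end{align*}
By the Cauchy--Schwarz inequality and \eqref{poincare}, the last bracket has modulus at most $\eta_K\norm{\vsf}_K$. The Cauchy--Schwarz inequality for the sum completes the proof.
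\end{proof}

\subsection{Existence of the fluxes and of $\bsig_K$}
The next lemma shows that the estimator is well defined; it plays no other role. Its first part treats the fluxes as Lagrange multipliers for interelement continuity, an idea from hybrid methods \cite{RT} that is used for flux reconstruction in \cite{BCL}. Its second part uses the standard edge bubble fields.

\begin{lemma}[existence]\label{lem:existence}
If \eqref{scheme} holds, then there are fluxes satisfying \eqref{consistent} and \eqref{equilibrated}. For any such fluxes, \eqref{sigma} has a solution in $\Pol_2(K)^d$.
\end{lemma}
\begin{proof}
For $\vsf\in\prod_K\Pol_1(K)$, let $\ell(\vsf)$ be the sum over $K$ of the right hand sides of \eqref{equilibrated} with $\lambda=\vsf_{|K}$. For each face $\gamma$, fix an adjacent element $K_\gamma$. Let $[\vsf]_\gamma$ be the trace of $\vsf$ from $K_\gamma$ minus its trace from the other side, the latter being zero if $\gamma\subset\partial\Omega$. The linear map $\vsf\mapsto([\vsf]_\gamma)_\gamma\in\prod_\gamma\Pol_1(\gamma)$ has kernel $\V(\T)$, and $\ell$ vanishes there by \eqref{scheme}. Hence there are $g_\gamma\in\Pol_1(\gamma)$ such that $\ell(\vsf)=\sum_\gamma(g_\gamma,[\vsf]_\gamma)_\gamma$ for all $\vsf$. Set $g_{\gamma,K}:=g_\gamma$ if $K=K_\gamma$, and $g_{\gamma,K}:=-g_\gamma$ otherwise. Then \eqref{consistent} holds, and \eqref{equilibrated} follows by taking $\vsf$ supported in one element.

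Now let $\bx_i$ and $\lambda_i$ be the vertices and barycentric coordinates of $K$. The normals of the $d$ faces meeting at a vertex form a basis of $\R^d$. We can therefore choose the vertex values of a field $\bsig_0\in\Pol_1(K)^d$ so that $\bsig_0\cdot\bn_\gamma^K=\mathscr{R}_{\gamma,K}$ on every face. By the definition of $m_K$, the affine function $\mathscr{R}_K-m_K+\dive\bsig_0$ has mean value zero, so it is a linear combination of the differences $\lambda_i-\lambda_j$. The field $\lambda_i\lambda_j(\bx_j-\bx_i)$ has divergence $\lambda_i-\lambda_j$ and zero normal trace on $\partial K$. Subtracting the corresponding combination of these fields from $\bsig_0$ gives a solution of \eqref{sigma}.
\end{proof}

\section{Optimal control problem}\label{sec:control}
Define $\Pi(s):=\min\{\mathsf{b},\max\{\mathsf{a},s\}\}$. The solution $(\bar\ysf,\bar\usf)$ of \eqref{cost}--\eqref{box} and its adjoint state $\bar\psf$ are characterized as follows \cite[Chapter 2]{Tro}: $\bar\ysf,\bar\psf\in H_0^1(\Omega)$ and, for all $\vsf\in H_0^1(\Omega)$,
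\begin{equation}\label{optimality}
\mathcal{B}(\bar\ysf,\vsf)=(\fsf+\bar\usf,\vsf),\qquad
\mathcal{B}^*(\bar\psf,\vsf)=(\bar\ysf-\ysf_\Omega,\vsf),\qquad
\bar\usf=\Pi(-\bar\psf/\vartheta).
\end{equation}
Let $\U_{ad}(\T)$ be the set of piecewise constant functions in $\U_{ad}$. The discrete problem asks for $(\bar\ysf_\T,\bar\psf_\T,\bar\usf_\T)\in\V(\T)\times\V(\T)\times\U_{ad}(\T)$ such that, for all $\vsf\in\V(\T)$ and $\usf\in\U_{ad}(\T)$,
\begin{equation}\label{discrete}
\begin{aligned}
\mathcal{B}(\bar\ysf_\T,\vsf)+\sum_{K\in\T}\mathcal{S}_K^{st}(\vsf_{|K})&=(\fsf+\bar\usf_\T,\vsf),\\
\mathcal{B}^*(\bar\psf_\T,\vsf)+\sum_{K\in\T}\mathcal{S}_K^{ad}(\vsf_{|K})&=(\bar\ysf_\T-\ysf_\Omega,\vsf),\\
(\bar\psf_\T+\vartheta\bar\usf_\T,\usf-\bar\usf_\T)&\ge0 .
\end{aligned}
\end{equation}
The stabilizations $\mathcal{S}_K^{st}$ and $\mathcal{S}_K^{ad}$ are of the type described in Section~\ref{sec:single} and may be chosen independently of each other.

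\subsection{A posteriori error analysis: reliability}
The first two equations in \eqref{discrete} are instances of \eqref{scheme}. Let $\eta_{st,K}$, $\eta_{st}$ and $\eta_{ad,K}$, $\eta_{ad}$ be the quantities \eqref{eta} for
\[
(\zsf_\T,\bbeta,\qsf,\mathcal{S}_K)=(\bar\ysf_\T,\bsf,\fsf+\bar\usf_\T,\mathcal{S}_K^{st})
\quad\text{and}\quad
(\bar\psf_\T,-\bsf,\bar\ysf_\T-\ysf_\Omega,\mathcal{S}_K^{ad}),
\]
respectively. For the control, set
\[
\tilde\usf:=\Pi(-\bar\psf_\T/\vartheta),\qquad
\eta_{ct,K}:=\|\tilde\usf-\bar\usf_\T\|_K,\qquad
\eta_{ct}:=\|\tilde\usf-\bar\usf_\T\| .
\]
The errors are $e_{\ysf}:=\bar\ysf-\bar\ysf_\T$, $e_{\psf}:=\bar\psf-\bar\psf_\T$ and $e_{\usf}:=\bar\usf-\bar\usf_\T$.

\begin{theorem}[global reliability {\cite[Theorem 4.2]{AOR}}]\label{thm:main}
Assume \textbf{(A1)}--\textbf{(A3)}. Let $(\bar\ysf,\bar\psf,\bar\usf)$ solve \eqref{optimality}, and let $(\bar\ysf_\T,\bar\psf_\T,\bar\usf_\T)$ be any solution of \eqref{discrete}. Then
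\begin{equation}\label{main}
\norm{e_{\ysf}}^2+\norm{e_{\psf}}^2+\|e_{\usf}\|^2\le\Upsilon^2:=\sum_{K\in\T}\big(\mathrm{C}_{st}\eta_{st,K}^2+\mathrm{C}_{ad}\eta_{ad,K}^2+\mathrm{C}_{ct}\eta_{ct,K}^2\big),
\end{equation}
where
\begin{gather*}
\mathrm{C}_{st}:=2+\frac4{\kappa^2}+\frac{8}{\vartheta^2\kappa^6}(\kappa^3+2\kappa^2+4),\qquad
\mathrm{C}_{ad}:=2+\frac{4}{\vartheta^2\kappa^4}(\kappa^3+2\kappa^2+4),\\
\mathrm{C}_{ct}:=2+\frac4\kappa+\frac8{\kappa^3}+\frac{8}{\vartheta^2\kappa^7}(\kappa^3+2\kappa^2+4).
\end{gather*}
\end{theorem}
\begin{proof}
By \eqref{optimality} and Lemma~\ref{lem:residual}, all $\vsf\in H_0^1(\Omega)$ satisfy
\begin{equation}\label{error}
|\mathcal{B}(e_{\ysf},\vsf)-(e_{\usf},\vsf)|\le\eta_{st}\norm{\vsf},\qquad
|\mathcal{B}^*(e_{\psf},\vsf)-(e_{\ysf},\vsf)|\le\eta_{ad}\norm{\vsf}.
\end{equation}

\noindent\framebox{Step 1.} We estimate $\wsf:=\bar\usf-\tilde\usf$. The function $\Pi$ is nondecreasing and $1$--Lipschitz, so $(\Pi(s)-\Pi(t))^2\le(\Pi(s)-\Pi(t))(s-t)$. With $s=-\bar\psf/\vartheta$ and $t=-\bar\psf_\T/\vartheta$, this gives $\vartheta\|\wsf\|^2\le-(\wsf,e_{\psf})$.

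By the Lax--Milgram lemma, there is $\varphi\in H_0^1(\Omega)$ with $\mathcal{B}(\varphi,\vsf)=(\wsf,\vsf)$ for all $\vsf\in H_0^1(\Omega)$. We apply Lemma~\ref{lem:energy} to $\varphi$ and to $e_{\ysf}-\varphi$. Since $\|e_{\usf}-\wsf\|=\eta_{ct}$, we get
\begin{equation}\label{phi}
\norm{\varphi}\le\kappa^{-1/2}\|\wsf\|,\qquad
\norm{e_{\ysf}-\varphi}\le\eta_{st}+\kappa^{-1/2}\eta_{ct}.
\end{equation}
Now $(\wsf,e_{\psf})=\mathcal{B}(\varphi,e_{\psf})=\mathcal{B}^*(e_{\psf},\varphi)$. The second inequality in \eqref{error}, with $\vsf=\varphi$, therefore yields
\begin{equation}\label{key}
\vartheta\|\wsf\|^2\le-\mathcal{B}^*(e_{\psf},\varphi)\le\eta_{ad}\norm{\varphi}+(\varphi-e_{\ysf},\varphi)-\|\varphi\|^2 .
\end{equation}
Discard the last term and use $(\varphi-e_{\ysf},\varphi)\le\kappa^{-1}\norm{e_{\ysf}-\varphi}\,\norm{\varphi}$. By \eqref{phi},
\begin{equation}\label{wbound}
\|\wsf\|\le\frac1{\vartheta\sqrt\kappa}\Big(\eta_{ad}+\frac1\kappa\big(\eta_{st}+\kappa^{-1/2}\eta_{ct}\big)\Big).
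\end{equation}

\noindent\framebox{Step 2.} The triangle inequality, and Lemma~\ref{lem:energy} applied to \eqref{error}, give
\[
\|e_{\usf}\|\le\eta_{ct}+\|\wsf\|,\quad
\norm{e_{\ysf}}\le Y:=\eta_{st}+\kappa^{-1/2}\|e_{\usf}\|,\quad
\norm{e_{\psf}}\le P:=\eta_{ad}+\kappa^{-1}Y .
\]
It remains to square these bounds. Let $M:=1+2/\kappa+4/\kappa^3$. Repeated use of $(s+t)^2\le2s^2+2t^2$, together with \eqref{wbound}, shows that
\begin{gather*}
Y^2+P^2+\|e_{\usf}\|^2\le\Big(2+\frac4{\kappa^2}\Big)\eta_{st}^2+2\eta_{ad}^2+M\|e_{\usf}\|^2,\\
\|e_{\usf}\|^2\le2\eta_{ct}^2+\frac4{\vartheta^2\kappa}\Big(\eta_{ad}^2+\frac2{\kappa^2}\eta_{st}^2+\frac2{\kappa^3}\eta_{ct}^2\Big).
\end{gather*}
After inserting the second line into the first, the coefficients of $\eta_{st}^2$, $\eta_{ad}^2$ and $\eta_{ct}^2$ are
\[
2+\frac4{\kappa^2}+\frac{8M}{\vartheta^2\kappa^3}=\mathrm{C}_{st},\qquad
2+\frac{4M}{\vartheta^2\kappa}=\mathrm{C}_{ad},\qquad
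2M+\frac{8M}{\vartheta^2\kappa^4}=\mathrm{C}_{ct}.
\]
This proves \eqref{main}.
\end{proof}

\begin{remark}[small regularization parameter]\label{rem:small}
We may instead keep the last term in \eqref{key} and use $(\varphi-e_{\ysf},\varphi)-\|\varphi\|^2\le\frac14\|e_{\ysf}-\varphi\|^2$. Solving the resulting quadratic inequality gives
\[
\|\wsf\|\le\frac{\eta_{ad}}{\vartheta\sqrt\kappa}+\frac{\eta_{st}+\kappa^{-1/2}\eta_{ct}}{2\sqrt{\vartheta\kappa}} .
\]
This is the dependence on $\vartheta$ found in \cite{AH}, and it improves on \eqref{wbound} when $\vartheta\kappa^2<4$. A bound of this form does not by itself give \eqref{main} for all parameters: if $\vartheta=\kappa^{-3/2}$ and $\kappa\to\infty$, then $(\vartheta\kappa)^{-1}\to\infty$, whereas $\mathrm{C}_{st}\to10$.
\end{remark}

\begin{remark}[dual norm of the convective derivative]
Following \cite{Ver}, let $\|\zsf\|_{\mathsf{R}}:=\norm{\zsf}+\sup_{\vsf}(\bsf\cdot\nabla\zsf,\vsf)$, where the supremum is over $\vsf\in H_0^1(\Omega)$ with $\norm{\vsf}=1$. We have $|(\bsf\cdot\nabla\zsf,\vsf)|\le|\mathcal{B}_{\bbeta}(\zsf,\vsf)|+\norm{\zsf}\,\norm{\vsf}$. The hypothesis of Lemma~\ref{lem:energy} thus also implies $\|\zsf\|_{\mathsf{R}}\le3(\eta+\kappa^{-1/2}\|h\|)$. In particular, $\|e_{\ysf}\|_{\mathsf{R}}\le3Y$ and $\|e_{\psf}\|_{\mathsf{R}}\le3P$, and Step 2 gives
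\[
\|e_{\ysf}\|_{\mathsf{R}}^2+\|e_{\psf}\|_{\mathsf{R}}^2+\|e_{\usf}\|^2\le9\big(\mathrm{C}_{st}\eta_{st}^2+\mathrm{C}_{ad}\eta_{ad}^2+\mathrm{C}_{ct}\eta_{ct}^2\big).
\]
The argument applies to any numbers $\eta_{st}$ and $\eta_{ad}$ for which \eqref{error} holds. It therefore also reduces the robust upper bound \cite[Theorem 5.1]{AOR} to the single--equation estimates of Tobiska and Verf\"urth \cite{ToV} for SUPG and CIP. Those estimates require restrictions on the stabilization parameters, and we do not reprove them.
\end{remark}

\end{document}
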